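# A Quadratic Window Law for Federated Low-Rank Koopman Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated low-rank Koopman learning predicts sliding windows of distributed time series using a shared $r$-dimensional subspace and one reduced operator per client. The training problem is non-convex, and its existing analysis concerns only stationary points. This paper shows that its global behavior is governed by $r^2/W$, where $W$ is the window length. For arbitrary stationary clients and every subspace, the prediction loss is within a factor $1+16^{(r+1)^2/(W+1)}$ of the reconstruction loss, even if all clients use the same reduced operator. No spectral gap, noise model, mixing condition, or similarity between clients is assumed. Hence, for $W\gtrsim r^2$, one round of federated principal component analysis (PCA) comes within a constant factor of the global optimum. For $W\gtrsim r^2\varepsilon^{-5}\log(2r/\varepsilon)$, a spectral refinement attains the factor $1+\varepsilon$ with at most one extra dimension. The exponent two is sharp. For $W=\lceil r^{2-\delta}\rceil$, personalized operators can outperform a shared one by $\exp(\Omega(r^\delta))$, and approximating the optimum within $\exp(r^{\delta'})$ is NP-hard for every $\delta'<\delta$. The upper bounds rest on an exact identity: the squared distance from a Koopman orbit to an $r$-dimensional subspace is a mixture of squared exponential sums with $r+1$ terms.

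## I. Introduction

Monitoring systems often detect faults by predicting the next segment of a sensor stream and flagging large errors. On small devices, an attractive predictor is a low-rank linear model acting on sliding windows. The FedKAD framework of Nguyen et al. [1] federates such a model. Clients share an orthonormal basis $P$, keep private reduced operators $Q_i$, and predict with $PQ_iP^\top$. Training uses consensus ADMM on the Stiefel manifold, and the accompanying analysis addresses stationarity of limit points.

Stationarity leaves three questions open. Can a globally good model be found efficiently? Does a subspace that compresses the windows also support prediction? How much do private operators gain when the clients differ?

The first two questions already arise for one client, where the problem is optimal mode decomposition (OMD) [3]. OMD was introduced to improve on dynamic mode decomposition (DMD) [2], which chooses its subspace by PCA without regard to the dynamics.

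In this paper, we show that all three questions have the same worst-case threshold, $W=r^{2+o(1)}$. Our contributions are the following.

- We prove a transference identity that converts quadratic inequalities for sparse exponential sums into inequalities for arbitrary stationary processes and subspaces (Lemma V.1).
- We bound the prediction loss by the reconstruction loss uniformly over the Stiefel manifold (Theorem V.4). Once $W\ge4(r+1)^2$, delay-embedded DMD with one shared operator is within a factor 3 of the personalized global optimum. One communication round suffices for a constant factor (Corollary V.5).
- We construct a shared model of rank $r$ or $r+1$ whose loss is within $1+\varepsilon$ of the personalized rank-$r$ optimum, without a spectral gap (Theorem V.7).
- We show that these conclusions fail below the quadratic scale (Theorems VI.2 and VI.4). Unless P = NP, no efficient algorithm improves the exponent $\delta$ in the ratio $\exp(O(r^\delta))$ that PCA achieves there.

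## II. Background

### A. Low-Rank Koopman Models

OMD is usually solved by local search on a matrix manifold [3]. For one client, replacing $PQP^\top$ by an arbitrary rank-$r$ matrix gives a problem with a closed-form solution [4]. That solution covers neither the tied factorization nor private operators. For general observables, principal component regression can be more biased than reduced rank regression [5].

### B. Delay Coordinates

Hankel DMD and delay observables are studied in [6], [7]. Das and Giannakis [8] showed that delay kernel operators commute with the Koopman operator in the limit of infinitely many delays. The closest finite-window result is due to Giannakis [9], who builds approximate Koopman eigenfunctions from isolated pairs of kernel eigenvalues. His errors depend on spectral gaps and on the size of the observable. Koltai and Kunde [10] analyze least-squares prediction as the number of delays grows, without rank truncation.

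Our errors are relative to the discarded energy alone. To our knowledge, no such guarantee was previously available for Hankel DMD or OMD.

### C. Shared and Personalized Forecasters

Montero-Manso and Hyndman [11] showed that global forecasting methods can reproduce local ones, and advocated global models with long memory. Butera et al. [12] relate long windows to identifying the generating process. We determine the order of the memory needed at a fixed rank.

### D. Exponential Sums

The scale $s^2/W$ is classical for extrapolating a sum of $s$ exponentials [14]–[17], and it also appears in filtering for signals close to a shift-invariant subspace [18]. Lemma V.2 below is a discrete form of these known bounds. The new step is to apply them to processes and subspaces that have no such structure.

## III. System Model and Problem Formulation

Client $i\in\{1,\dots,N\}$ observes $x_i(t)\in\mathbb R^n$, $t\in\mathbb Z$. The coordinates may be arbitrary nonlinear observables of an underlying state. The windowed state is
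$$z_i(t)=[x_i(t-W+1)^\top,\dots,x_i(t)^\top]^\top\in\mathbb R^D,\qquad D=nW.$$
For $P\in\mathrm{St}(D,r)=\{P\in\mathbb R^{D\times r}:P^\top P=I\}$, the federated OMD loss is
$$F(P,\{Q_i\})=\sum_{i=1}^N\mathbb E\,\|z_i(t+1)-PQ_iP^\top z_i(t)\|^2. \tag{1}$$
Let $F_{\rm loc}(P)$ be its minimum over $Q_1,\dots,Q_N$, and let $F_{\rm sh}(P)$ be its minimum subject to $Q_1=\dots=Q_N$. The global optimum is $\mathrm{OPT}_r=\inf_PF_{\rm loc}(P)$.

Define
$$C_i=\mathbb E\,z_i(t)z_i(t)^\top,\qquad C=\sum_iC_i,\qquad B=\sum_i\mathbb E\,z_i(t+1)z_i(t)^\top .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C$, with orthonormal eigenvectors $p_j$, and put $P_m=[p_1,\dots,p_m]$. The reconstruction loss and its minimum are
$$R(P)=\operatorname{tr}\big((I-PP^\top)C\big),\qquad \tau_r=R(P_r)=\sum_{j>r}\lambda_j .$$
Every prediction in (1) lies in the range of $P$. Therefore
$$R(P)\le F_{\rm loc}(P)\le F_{\rm sh}(P),\qquad \tau_r\le \mathrm{OPT}_r. \tag{2}$$

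## IV. Spectral Training Framework

### A. Koopman Representation of the Federation

Let $\mathcal H_i$ be the closed real span of the coordinates of all $x_i(t)$, with inner product $\mathbb E[uv]$. Under Assumption A1 below, the time shift is a unitary operator $U$ on $\mathcal H=\bigoplus_i\mathcal H_i$. Define
$$X:\mathbb R^D\to\mathcal H,\qquad Xp=\big(p^\top z_i(0)\big)_{i=1}^N .$$
Then $X^*X=C$. The columns of $X$ are $U^{-k}\chi_j$ for $0\le k<W$ and $1\le j\le n$, where $\chi_j$ collects the $j$th coordinates of the $x_i(0)$.

We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\Pi_V^\perp=I-\Pi_V$. With a common operator $Q$, the loss (1) equals $R(P)+\|UXP-XPQ^\top\|_F^2$. Hence
$$F_{\rm sh}(P)=R(P)+\|\Pi_V^\perp UXP\|_F^2,\qquad V=\operatorname{range}(XP). \tag{3}$$
A minimizer is $\hat Q=P^\top BP\,(P^\top CP)^{\dagger}$, and it satisfies $XP\hat Q^\top=\Pi_VUXP$.

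### B. One-Round Training

The following procedure is the distributed PCA scheme of [20], [21], followed by local least squares.

**Algorithm 1** (accuracy $\varepsilon\in(0,1]$).

1. Client $i$ uploads the leading $m=\min\{D,\,r+\lceil r/\varepsilon\rceil\}$ eigenpairs of $C_i$. They define a truncation $\tilde C_i$.
2. The server broadcasts the matrix $\tilde P$ of the leading $r$ eigenvectors of $\tilde C=\sum_i\tilde C_i$.
3. Each client fits $Q_i$ by least squares.

## V. Global Optimality Analysis

**Assumptions.**

- A1: Each stream has finite second moments, and $\mathbb E\,x_i(t+s)x_i(t)^\top$ does not depend on $t$.
- A2: $1\le r<W$.

For $0\le m<W$, put
$$\kappa_m=16^{(m+1)^2/(W+1)} .$$

The argument has four parts. We represent residuals by exponential sums, bound their growth beyond the window, deduce the uniform comparison of losses, and refine the subspace to reach the factor $1+\varepsilon$.

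### A. Transference to Exponential Sums

Let $\mathcal E_s$ be the set of sequences $f(k)=\sum_{j=1}^sa_j\zeta_j^k$ with $a_j\in\mathbb C$ and $|\zeta_j|=1$.

**Lemma V.1.** *Let $U$ be a unitary operator on a real or complex Hilbert space, let $x$ be a vector, and let $V$ be a subspace of finite dimension $m$. There are a measure $\nu$ and a measurable family $f_\omega\in\mathcal E_{m+1}$ such that*
$$\|\Pi_V^\perp U^kx\|^2=\int|f_\omega(k)|^2\,d\nu(\omega)\qquad\text{for all }k\in\mathbb Z .$$

*Proof.* Complexify if necessary, which preserves these distances, and restrict to the separable reducing subspace generated by $x$ and $V$. By the spectral theorem, we may take the space to be $L^2(\Omega,\mu)$, with $\mu$ finite and $U$ acting as multiplication by a unimodular function $\zeta$.

Let $v_1,\dots,v_m$ be an orthonormal basis of $V$, and set $v_0=\zeta^kx$. The Gram determinant of $v_0,\dots,v_m$ equals $\|\Pi_V^\perp v_0\|^2$. Andréief's identity, the integral form of the Cauchy–Binet formula, gives
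$$\|\Pi_V^\perp U^kx\|^2=\frac1{(m+1)!}\int_{\Omega^{m+1}}\Big|\det\big[v_j(\omega_l)\big]_{j,l=0}^m\Big|^2\,d\mu^{\otimes(m+1)}(\omega).$$
Expansion along the row $j=0$ writes the determinant as $\sum_{l=0}^ma_l(\omega)\,\zeta(\omega_l)^k$, with coefficients that do not depend on $k$. ∎

*Remark.* Determinant identities of this kind also underlie volume sampling [19]. The lemma loses nothing: over $\mathbb C$, every $|f|^2$ with $f\in\mathcal E_{m+1}$ arises from a diagonal $U$ and a hyperplane $V\subset\mathbb C^{m+1}$.

### B. Bound on the Growth of Residuals

**Lemma V.2.** *If $1\le s\le W$ and $f\in\mathcal E_s$, then*
$$\sum_{k=0}^{W}|f(k)|^2\le16^{s^2/(W+1)}\sum_{k=0}^{W-1}|f(k)|^2 .$$

*Proof.* We follow Halász's product construction [14], using the extremal polynomial of [13]. Put $M=\lfloor W/s\rfloor+1\ge2$, so that $M\ge(W+1)/s$. Let $c=\cos\frac{\pi}{2M}$ and $y(\phi)=T_M(c\cos\phi)$, where $T_M$ is the Chebyshev polynomial. Then $y(0)=y'(0)=0$ and $y'^2\le M^2(1-y^2)$.

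The identity $p(e^{2\mathrm i\phi})=e^{\mathrm iM\phi}y(\phi)$ defines a polynomial $p$ of degree $M$ with leading coefficient $c^M/2$. It satisfies $p'(1)=0$, and on the unit circle $|p'|=\frac12|\mathrm iMy+y'|\le M/2$. Thus $q(w)=2w^{M-1}p'(1/w)/(Mc^M)$ has degree at most $M-1$, and
$$q(0)=1,\qquad q(1)=0,\qquad \max_{|w|=1}|q(w)|\le c^{-M}\le4^{1/M}.$$
The last inequality holds because $x^{-2}\log\sec x$ increases on $(0,\pi/4]$.

The polynomial $h(w)=\prod_{j=1}^sq(\zeta_jw)=\sum_kh_kw^k$ has degree at most $W$, has $h_0=1$, and vanishes at each $\bar\zeta_j$. Hence $\sum_{k=0}^Wh_kf(W-k)=0$. By Cauchy–Schwarz,
$$|f(W)|^2\le\Big(\sum_k|h_k|^2-1\Big)\sum_{k=0}^{W-1}|f(k)|^2 .$$
Parseval's identity gives $\sum_k|h_k|^2\le16^{s/M}\le16^{s^2/(W+1)}$. ∎

**Lemma V.3.** *Suppose A1 holds. For every subspace $V\subset\mathcal H$ with $\dim V\le m<W$ and every $h\in\mathbb Z$,*
$$\|\Pi_V^\perp U^hX\|_F^2\le\kappa_m^{|h|}\,\|\Pi_V^\perp X\|_F^2 .$$

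*Proof.* The class $\mathcal E_{m+1}$ is closed under translation and reflection. By Lemma V.2, moving a window of length $W$ one step in either direction multiplies the sum of $|f|^2$ over it by at most $\kappa_m$. By Lemma V.1, the same holds for the sequence $\|\Pi_V^\perp U^k\chi_j\|^2$. Sum over $j$ and iterate. ∎

### C. Uniform Bound on the Prediction Loss

**Theorem V.4.** *Suppose A1 and A2 hold. For every $P\in\mathrm{St}(D,r)$,*
$$R(P)\le F_{\rm loc}(P)\le F_{\rm sh}(P)\le(1+\kappa_r)\,R(P). \tag{4}$$
*In particular, $\tau_r\le\mathrm{OPT}_r\le F_{\rm sh}(P_r)\le(1+\kappa_r)\tau_r$. Moreover, for every horizon $h\ge1$,*
$$\sum_i\mathbb E\,\|z_i(t+h)-P\hat Q^hP^\top z_i(t)\|^2\le(1+\kappa_r+\dots+\kappa_r^h)\,R(P). \tag{5}$$

*Proof.* Let $V=\operatorname{range}(XP)$. Since $\Pi_V^\perp XP=0$, we have $\|\Pi_V^\perp X\|_F^2\le\|X(I-PP^\top)\|_F^2=R(P)$. Lemma V.3 then gives
$$\|\Pi_V^\perp U^hXP\|_F^2\le\kappa_r^hR(P).$$
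The left side of (5) equals $R(P)+\|J_h\|_F^2$, where $J_h=U^hXP-(\Pi_VU)^hXP$. We have $J_0=0$ and the orthogonal decomposition
$$J_h=\Pi_V^\perp U^hXP+\Pi_VUJ_{h-1}.$$
Hence $\|J_h\|_F^2\le\kappa_r^hR(P)+\|J_{h-1}\|_F^2$, which proves (5). The case $h=1$ and (2) give (4). ∎

**Corollary V.5.** *Algorithm 1 uses one round and $O(Dr/\varepsilon)$ numbers per client, and*
$$F_{\rm loc}(\tilde P)\le(1+\varepsilon)(1+\kappa_r)\,\mathrm{OPT}_r .$$

*Proof.* Let $\tau_r(C_i)$ be the eigenvalue tail of $C_i$. Testing each $C_i$ with $P_r$ shows that $\sum_i\tau_r(C_i)\le\tau_r$. Every discarded eigenvalue of $C_i$ is at most $\varepsilon\tau_r(C_i)/r$, so $0\preceq C-\tilde C\preceq(\varepsilon\tau_r/r)I$. Therefore
$$\operatorname{tr}\tilde P^\top C\tilde P\ge\operatorname{tr}\tilde P^\top\tilde C\tilde P\ge\operatorname{tr}P_r^\top\tilde CP_r\ge\operatorname{tr}P_r^\top CP_r-\varepsilon\tau_r .$$
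Thus $R(\tilde P)\le(1+\varepsilon)\tau_r$, and (4) applies. ∎

*Remark (finite records).* Extend arbitrary records $x_i(1),\dots,x_i(T_i)$ by zeros, and read $\mathbb E$ as a sum over $t\in\mathbb Z$. The resulting moments are those of a moving-average process, so all results of this section hold deterministically.

The objective of [1] omits $2W-1$ boundary windows per client, of total energy $\mathsf b$. It also appends $d_{\rm lift}$ features bounded by one to each window. Its predictions lie in one $r$-dimensional subspace, so its optimum satisfies $\mathrm{OPT}_r^{\rm lift}\ge\tau_r-\mathsf b$. Padding $P_r$ with zero rows therefore gives a model whose loss in that objective is at most
$$(1+\kappa_r)(\mathrm{OPT}_r^{\rm lift}+\mathsf b)+d_{\rm lift}\sum_i(T_i-W).$$

### D. Approximation to Within $1+\varepsilon$

Let $\rho=\operatorname{rank}C$. Put $w_j=Xp_j/\sqrt{\lambda_j}$ for $j\le\rho$, complete these vectors to an orthonormal basis of $\mathcal H$, and set $\lambda_j=0$ for $j>\rho$. Define
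$$u_{jk}=\langle w_k,Uw_j\rangle^2+\langle w_j,Uw_k\rangle^2,\qquad \Delta_m=\sum_{j\le m<k}\lambda_ju_{jk}.$$
Then $u_{jk}=u_{kj}$ and $\sum_ku_{jk}=2$. By (3), $F_{\rm sh}(P_m)\le\tau_m+\Delta_m$ for $m\le\rho$.

**Lemma V.6.** *For $0\le m\le\min\{\rho,W-1\}$,*
$$\Delta_m\le2\kappa_m\tau_m,\qquad \sum_{j\le m<k}(\lambda_j-\lambda_k)u_{jk}\le2(\kappa_m-1)\tau_m .$$

*Proof.* Apply Lemma V.3 to $V=\operatorname{span}(w_1,\dots,w_m)$ with $h=\pm1$ and add. This gives $\sum_{k>m}\sum_j\lambda_ju_{jk}\le2\kappa_m\tau_m$, which implies the first claim. For the second, subtract $\sum_{k>m}\sum_j\lambda_ku_{jk}=2\tau_m$. The terms with $j,k>m$ cancel by symmetry. ∎

*Remark.* If $\lambda_r>\lambda_{r+1}$, the lemma shows that plain DMD already satisfies
$$F_{\rm sh}(P_r)\le\Big(1+\frac{2(\kappa_r-1)}{1-\lambda_{r+1}/\lambda_r}\Big)\mathrm{OPT}_r .$$
The next theorem removes the gap.

**Theorem V.7.** *There is an absolute constant $c_0$ with the following property. Suppose A1 holds, $r\ge1$, $0<\varepsilon\le1$, and $W\ge c_0r^2\varepsilon^{-5}\log(2r/\varepsilon)$. Then one can construct from $C$ and $B$ an orthonormal $P$ with $r$ or $r+1$ columns such that*
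$$F_{\rm sh}(P)\le(1+\varepsilon)\,\tau_r\le(1+\varepsilon)\,\mathrm{OPT}_r .$$

*Proof.* It suffices to prove the bound $(1+13\varepsilon)\tau_r$ for $\varepsilon\le1/2$ and then rescale $\varepsilon$. Write $\tau=\tau_r$ and $\lambda=\lambda_{r+1}$. If $\lambda=0$, Theorem V.4 suffices, so assume $\lambda>0$. Set
$$\bar m=\lceil17r/\varepsilon\rceil,\qquad t_0=\lceil8\varepsilon^{-1}\log(3r/\varepsilon)\rceil,\qquad\theta=\varepsilon/(2t_0).$$
For large $c_0$ we have $\bar m<W$ and $\kappa_{\bar m}-1\le\varepsilon\theta/4$. Also $(1-\theta)^{t_0}\ge1-\varepsilon/2$.

Call $m$ *good* if $\Delta_m\le\varepsilon\tau_m$, and *bad* otherwise. If $r$ is good, take $P=P_r$. Assume from now on that $r$ is bad. We locate good indices on both sides of $r$ by region growing, in the spirit of [22], and then interpolate between them.

**Step 1: Moving a bad index.** Let $m\le\min\{\rho,\bar m\}$ be bad. Call a pair $j\le m<k$ *near* if $\lambda_k>(1-\theta)\lambda_j$. By Lemma V.6, the other pairs contribute at most $2(\kappa_m-1)\tau_m/\theta\le\varepsilon\tau_m/2$ to $\Delta_m$. Near pairs therefore contribute more than $\varepsilon\tau_m/2$.

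Let $m^-+1$ be the smallest $j$, and $m^+$ the largest $k$, occurring in a near pair. Since $\sum_ku_{jk}=2$, the contribution of near pairs is at most $2(\tau_{m^-}-\tau_m)$. Since $\lambda_j\le2\lambda_k$ on near pairs, it is also at most $4(\tau_m-\tau_{m^+})$. Hence
$$\tau_{m^-}\ge(1+\varepsilon/4)\tau_m,\qquad\lambda_{m^-+1}\le\lambda_{m+1}/(1-\theta), \tag{6}$$
$$\tau_{m^+}\le(1-\varepsilon/8)\tau_m,\qquad\lambda_{m^+}\ge(1-\theta)\lambda_m. \tag{7}$$
For $m=r$, (6) gives $\varepsilon\tau/4\le\tau_{r^-}-\tau\le2r\lambda$. Consequently, every $k$ with $\lambda_k\ge\lambda/2$ satisfies $k\le r+2\tau/\lambda\le\bar m$.

**Step 2: Two cuts.** Starting at $r$, apply $m\mapsto m^-$ while the index is bad. After $t\le t_0$ steps, $\lambda_{m+1}\le(1+\varepsilon)\lambda$, and so
$$(1+\varepsilon/4)^t\tau\le\tau_m\le\tau+2r\lambda\le3r\tau .$$
This is impossible for $t=t_0$. The process thus stops at a good index $a<r$ with $\lambda_{a+1}\le(1+\varepsilon)\lambda$.

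Starting again at $r$, apply $m\mapsto m^+$ until the index is good or $t_0$ steps have been made. Throughout, $\lambda_m\ge(1-\varepsilon/2)\lambda$, so Step 1 remains applicable. Let $b>r$ be the final index. If $b$ is bad, then (7) gives $\tau_b\le\varepsilon\tau/3$, and Lemma V.6 gives $\Delta_b\le3\tau_b$. In both cases,
$$\Delta_a\le\varepsilon\tau_a,\qquad\Delta_b\le\varepsilon\tau,\qquad\lambda_{a+1}\le(1+2\varepsilon)\lambda_b\le2\lambda_b. \tag{8}$$
Put $d=b-a$ and $q=b-r<d$. Since $q\lambda_b\le\tau-\tau_b$ and $\tau_a\le\tau_b+d\lambda_{a+1}$,
$$\tau_b+q\lambda_{a+1}\le(1+2\varepsilon)\tau,\qquad (q/d)\,\tau_a\le2\tau. \tag{9}$$

**Step 3: Selecting modes between the cuts.** Let $\mathcal M=\operatorname{span}(w_{a+1},\dots,w_b)$ and $A=\Pi_{\mathcal M}U|_{\mathcal M}$. Let $O$ be an orthogonal polar factor of $A$. The singular values $s_l$ of $A$ lie in $[0,1]$, so
$$\|A-O\|_F^2=\sum_l(1-s_l)^2\le\sum_l(1-s_l^2)=\|\Pi_{\mathcal M}^\perp U\Pi_{\mathcal M}\|_F^2\le\frac{\Delta_a+\Delta_b}{\lambda_b}.$$
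Put $Y=(\Pi_{\mathcal M}U-O\Pi_{\mathcal M})XP_b$. Treating its first $a$ columns separately and using (8), we get
$$\|Y\|_F^2\le\Delta_a+\lambda_{a+1}\|A-O\|_F^2\le5\varepsilon\tau_a .$$

Split $\mathcal M$ into orthogonal $O$-invariant blocks $\mathcal B$ of dimension one or two. Sort them by increasing $\|\Pi_{\mathcal B}Y\|_F^2/\dim\mathcal B$. Let $\mathcal N$ be the sum of the longest initial segment of total dimension at most $q$. Then $\dim\mathcal N\in\{q-1,q\}$, and by (9),
$$\|\Pi_{\mathcal N}Y\|_F^2\le(q/d)\|Y\|_F^2\le10\varepsilon\tau .$$

**Step 4: The model.** Let $P$ be an orthonormal basis of
$$\{p\in\operatorname{range}P_b:\ \Pi_{\mathcal N}Xp=0\}.$$
This space has dimension $r$ or $r+1$ and contains $p_1,\dots,p_a$. Hence $R(P)\le\tau_b+q\lambda_{a+1}\le(1+2\varepsilon)\tau$.

The range $V$ of $XP$ is the orthogonal complement of $\mathcal N$ in $\operatorname{span}(w_1,\dots,w_b)$. Since $O$ commutes with $\Pi_{\mathcal N}$ and $\Pi_{\mathcal N}XP=0$, we have $\Pi_{\mathcal N}UXP=\Pi_{\mathcal N}YP_b^\top P$. Therefore
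$$\|\Pi_V^\perp UXP\|_F^2\le\Delta_b+\|\Pi_{\mathcal N}Y\|_F^2\le11\varepsilon\tau ,$$
and (3) gives $F_{\rm sh}(P)\le(1+13\varepsilon)\tau$.

Finally, $\langle w_k,Uw_j\rangle=p_j^\top Bp_k/\sqrt{\lambda_j\lambda_k}$ for $j,k\le\rho$, and $\Delta_m=\sum_{j\le m}\lambda_j\big(2-\sum_{k\le m}u_{jk}\big)$. The construction thus uses only $C$ and $B$. ∎

*Remark (cost).* Each client uploads its $W+1$ autocovariance matrices once. The server's main operations are one symmetric eigendecomposition, one polar decomposition, and one real Schur decomposition.

*Remark (the extra dimension).* Take $x(t)=\cos(\pi t/2+\phi)$ with uniform phase, even $W$, and $r=1$. Then $C$ has two equal nonzero eigenvalues, and $U$ rotates the plane $\mathcal H$ by a right angle. By (3), $\mathrm{OPT}_1=\operatorname{tr}C=2\tau_1$. The limiting constant 2 in (4) is therefore optimal, and the extra dimension is necessary to reach $(1+\varepsilon)\tau_r$.

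## VI. Lower Bounds for Short Windows

### A. A Signal That Amplifies Noise

For $k\le W$ and $0<\vartheta<\pi/k$, let $c(t)$ be a centered scalar stationary process with autocovariance
$$\mathbb E\,c(t)c(0)=\sum_{j=1}^k\cos\big((k+1-2j)\vartheta t\big).$$
We call it a *carrier*. Its paths lie in the $k$-dimensional space of real trigonometric sums with these frequencies. Its window $\mathbf c(t)\in\mathbb R^W$ has a covariance $\Gamma$ whose range $E$ has dimension $k$.

There is a unique $g\in E$ with $c(t+1)=g^\top\mathbf c(t)$. The map $Sy=(y_2,\dots,y_W,g^\top y)$ preserves $E$ and sends $\mathbf c(t)$ to $\mathbf c(t+1)$. Put $G=\|g\|^2$.

**Lemma VI.1.** *As $\vartheta\to0$,*
$$1+G\to\prod_{j=0}^{k-1}\frac{W+1+j}{W-j}>e^{k^2/(W+1)} .$$
*For a fixed polynomial $\mathrm{poly}$, the quantity $1+G$ is at least half of this limit whenever $\vartheta\le2^{-\mathrm{poly}(W)}$.*

*Proof.* A basis of the path space is $\varphi_j(t)=(\vartheta^{-1}\sin\vartheta t)^j(\cos\vartheta t)^{k-1-j}$, $0\le j<k$. By the matrix determinant lemma, $1+G$ is the ratio of its Gram determinants on $\{0,\dots,W\}$ and on $\{0,\dots,W-1\}$.

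On these sets, $|\varphi_j(t)-t^j|\le k\vartheta^2W^{k+1}$. The Gram matrices of the monomials are nonsingular integer matrices whose entries have polynomial bit length. This proves convergence and the quantitative statement.

The monic discrete Chebyshev polynomial of degree $j$ on $W$ consecutive integers has squared norm $\frac{(j!)^4}{(2j)!}\binom{W+j}{2j+1}$ [23, §2.8]. The Gram determinant is the product of these squared norms, which gives the limit. Finally, $\log\frac{W+1+j}{W-j}\ge\frac{2j+1}{W+1/2}$. ∎

### B. Failure of Compression and of Sharing

**Theorem VI.2.** *Let $1\le r<W$. There is a scalar one-client instance with*
$$\mathrm{OPT}_r\ge W^{-1}e^{r^2/(W+1)}\,\tau_r>0,$$
*and there is a scalar two-client instance with*
$$\inf_PF_{\rm sh}(P)\ge W^{-1}e^{r^2/(W+1)}\,\mathrm{OPT}_r>0 .$$

*Proof.* Take a carrier with $k=r$ and $1+G>e^{r^2/(W+1)}$, and an independent unit white noise $\xi$. In the first instance, the client observes $Lc+\xi$. In the second, one client observes $Lc$ and the other observes $\xi$. In both, $\tau_r=W-r$.

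In both instances, a common linear predictor $w^\top z$ of the newest sample has total error
$$L^2(g-w)^\top\Gamma(g-w)+1+\|w\|^2 .$$
Its minimum over $w$ tends to $1+G$ as $L\to\infty$. Hence $\inf_PF_{\rm sh}(P)\ge e^{r^2/(W+1)}$ for large $L$, which proves the first claim.

In the second instance, let $P$ span $E$. The first client predicts exactly with $S$, and the second has loss $W$ with $Q_2=0$. Thus $\mathrm{OPT}_r\le W$. ∎

### C. Hardness of Approximation

We now use carriers to amplify a rank minimization problem. Hardness of exact low-rank completion is classical [25], but we need a robust variant.

Positive 1-in-3 SAT is NP-complete [24]. It asks for $\sigma\in\{\pm1\}^m$ with $\sigma_a+\sigma_b+\sigma_c=-1$ for each given triple. By padding, we may assume that $m$ is large and that there are at most $m$ triples. For $u=(\alpha,\beta,p,q)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, define $N=m+3$ linear systems $A_iu=b_i$ with entries in $\{0,\pm1\}$:

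- System 1: $\alpha=1$, $\beta=0$, $q=0$, and $p_a+p_b+p_c=-1$ for each triple.
- System 2: $\alpha=0$, $\beta=1$, $p=0$.
- System 3: $\alpha=1$, $\beta=1$, $p=q$.
- System $3+j$, for $1\le j\le m$: $\alpha=1$, $p_j=\beta$, $q_j=1$.

**Lemma VI.3.** *If the formula is satisfiable, these systems have solutions $u_i\in\{0,\pm1\}^{2m+2}$ in a common two-dimensional subspace.*

*Conversely, let $M\ge1$ and $M^3\eta\le c_1$, where $c_1>0$ is a small absolute constant. Suppose that $\|u_i\|\le M$ and $\|A_iu_i-b_i\|\le\eta$ for all $i$, and that all $u_i$ are within $\eta$ of one subspace of dimension at most two. Then the formula is satisfiable.*

*Proof.* Given a solution $\sigma$, take $u_1=(1,0,\sigma,0)$, $u_2=(0,1,0,\sigma)$, $u_3=u_1+u_2$, and $u_{3+j}=u_1+\sigma_ju_2$.

For the converse, every $3\times3$ minor of $[u_1,u_2,u_i]$ is $O(M^2\eta)$. Consider the minors that contain the coordinates $\alpha$ and $\beta$. For $i\ge3$, they give, coordinatewise,
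$$u_i=u_1+\beta_iu_2+O(M^2\eta),$$
where $\beta_i$ is the $\beta$-coordinate of $u_i$.

Let $s$ be the $p$-block of $u_1$ and $s'$ the $q$-block of $u_2$. System 3 yields $s_j=s_j'+O(M^2\eta)$. System $3+j$ yields $\beta_{3+j}=s_j+O(M^2\eta)$ and $\beta_{3+j}s_j'=1+O(M^2\eta)$. Hence $s_j^2=1+O(M^3\eta)$. The signs of the $s_j$ therefore satisfy each triple equation with error less than one. Both sides are integers, so the equations hold exactly. ∎

**Theorem VI.4.** *Fix rational numbers $0<\delta'<\delta<1$. Consider instances that satisfy A1, have $W=\lceil r^{2-\delta}\rceil$, and are given by rational autocovariance matrices at lags $0,\dots,W$. It is NP-hard to approximate $\mathrm{OPT}_r$ on these instances within a factor $\exp(r^{\delta'})$.*

*Proof.* **Construction.** Fix an integer $\ell$ with $\delta-3/\ell>\delta'$. Put
$$k=m^\ell,\qquad r=Nk+2,\qquad W=\lceil r^{2-\delta}\rceil,\qquad n=N+2m+2 .$$
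By Lemma VI.1, we can choose a carrier with $\cos\vartheta$ rational of polynomial bit length and $G\ge\exp(r^{\delta-3/\ell})$, for large $m$. Then $\Gamma$, $g$, and $G$ are rational and computable in polynomial time. The nonzero eigenvalues of $\Gamma$ are at least $1/\operatorname{tr}\Gamma^\dagger$, so we can compute an integer $L$ with $L^2\Gamma\succeq G^4\Pi_E$.

For $v=(y,u)\in\mathbb R^N\times\mathbb R^{2m+2}$, define $\Sigma_i\succ0$ by
$$v^\top\Sigma_iv=\|A_iu-y_ib_i\|^2+\|v\|^2/G .$$
Note that $\operatorname{tr}\Sigma_i=O(m)$. Client $i$ observes
$$x_i(t)=L\,c(t)\,e_i+\xi_i(t),$$
where $\xi_i$ is white noise with covariance $\Sigma_i$, independent of $c$.

We regard windows as $W\times n$ matrices, so that client $i$ has $Z_i=L\mathbf c\,e_i^\top+\Xi_i$. Let $\mathcal S$ be the $Nk$-dimensional space of matrices whose first $N$ columns lie in $E$ and whose other columns vanish. Put $\hat g=g/\|g\|$.

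**Satisfiable formulas.** Take the $u_i$ of Lemma VI.3 and put $v_i=(e_i,u_i)$, so that $v_i^\top\Sigma_iv_i\le n/G$. Let the range of $P$ be the $r$-dimensional space
$$\mathcal S\oplus\{\hat g\,(0,u)^\top:u\in\operatorname{span}(u_1,u_2)\}.$$
From its reduced coordinates, client $i$ can linearly compute
$$(\Pi_E-\hat g\hat g^\top)Z_ie_i+\hat g\hat g^\top Z_iv_i=L\mathbf c+\nu_i,$$
where $\nu_i=(\Pi_E-\hat g\hat g^\top)\Xi_ie_i+\hat g\hat g^\top\Xi_iv_i\in E$. It predicts $S(L\mathbf c+\nu_i)e_i^\top\in\mathcal S$, which is a prediction of the form $PQ_iP^\top z_i$.

The error is the next noise window minus $(S\nu_i)e_i^\top$. The noise window has expected energy $W\operatorname{tr}\Sigma_i$, and
$$\mathbb E\|S\nu_i\|^2\le\mathbb E\|\nu_i\|^2+\mathbb E(g^\top\nu_i)^2\le k\operatorname{tr}\Sigma_i+(1+G)\,v_i^\top\Sigma_iv_i=O(mW).$$
Summing over clients gives $\mathrm{OPT}_r=O(m^2W)$.

**Unsatisfiable formulas.** Suppose some model has loss at most $\Lambda=G^{1/5}$. We show that the formula is then satisfiable.

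Let $H_i\in\operatorname{range}P$ be the row of $PQ_iP^\top$ that predicts the newest sample of channel $i$, viewed as a $W\times n$ matrix. The carrier, the past noise, and the newest noise sample are uncorrelated. Hence
$$\Lambda\ge G^4\|g-\Pi_EH_ie_i\|^2+\operatorname{tr}(H_i\Sigma_iH_i^\top). \tag{10}$$
Define $v_i=(y^{(i)},u_i)=H_i^\top g/G$. The trace in (10) is at least $G\,v_i^\top\Sigma_iv_i$, and it is also at least $\|H_i\|_F^2/G$. Therefore
$$\|u_i\|^2\le\Lambda,\qquad\|A_iu_i-y^{(i)}_ib_i\|^2\le\Lambda/G,\qquad\|H_i\|_F^2\le\Lambda G .$$
The first term of (10) gives $|y_i^{(i)}-1|\le\sqrt\Lambda\,G^{-5/2}$. Since $\|b_i\|^2=O(m)$, we obtain $\|A_iu_i-b_i\|\le\eta$, where $\eta=2\sqrt{\Lambda/G}$.

It remains to place the $u_i$ near a plane. We have $C\succeq G^4\Pi_{\mathcal S}$ and $R(P)\le\Lambda$, so
$$\|(I-PP^\top)\Pi_{\mathcal S}\|\le\sqrt\Lambda/G^2<1/2 .$$
Thus $PP^\top\mathcal S$ has dimension $Nk$, and its orthogonal complement $\mathcal T$ in the range of $P$ has dimension two. Write $H_i=PP^\top H_i'+H_i''$ with $H_i'\in\mathcal S$ and $H_i''\in\mathcal T$. Then $\|H_i'\|_F\le2\|H_i\|_F$, and so
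$$\|H_i-H_i'-H_i''\|_F\le2\Lambda G^{-3/2}\le\eta .$$
The linear map that sends $H$ to the $u$-block of $H^\top g/G$ has norm at most one and vanishes on $\mathcal S$. Every $u_i$ is therefore within $\eta$ of the image of $\mathcal T$.

With $M=\sqrt\Lambda$, we have $M^3\eta=2G^{-1/10}\le c_1$ for large $m$. By Lemma VI.3, the formula is satisfiable.

**The gap.** Satisfiable formulas give $\mathrm{OPT}_r=O(m^2W)$, and unsatisfiable ones give $\mathrm{OPT}_r\ge G^{1/5}$. The ratio exceeds $\exp(r^{\delta'})$ for large $m$. ∎

*Remark.* On the same class of instances, Theorem V.4 shows that PCA achieves the ratio $\exp(O(r^\delta))$. Unless P = NP, the best ratio achievable in polynomial time is therefore $\exp(r^{\delta\pm o(1)})$.

## VII. Conclusion

This paper identified a quadratic threshold in the window length for federated low-rank Koopman learning. Above it, compression implies prediction, a shared operator nearly matches private ones, and one round of spectral training is globally near-optimal. Below it by any power of $r$, the first two statements fail by superpolynomial factors and approximation becomes NP-hard.

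These are worst-case results about the loss on normal data, and they do not measure detection power. The experiments of [1] use $W=20$ and $r\ge24$, which lies outside the range of our upper bounds. Two questions remain open: the optimal dependence on $\varepsilon$ in Theorem V.7, and the complexity of short-window OMD with a single client.
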